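# Monotone Reformulations of Lipschitz Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We consider equilibrium bifunctions on a Banach space which are locally Lipschitz and pseudoconvex in the second variable, and ask whether pseudomonotone problems in this class are more general than monotone ones. We prove that a pseudomonotone bifunction of the class which is jointly Lipschitz on bounded sets has everywhere the same sign as a monotone one with the same properties. Hence the two have the same solutions on every feasible set. Already in the plane, no weaker modulus of continuity guarantees an equivalent monotone bifunction. For single-valued operators which, on bounded sets, are $\alpha$–Hölder and uniformly pseudomonotone of order $p\ge2$, a monotone reformulation is guaranteed exactly when $\alpha+1/p\ge1$. Finally, a locally Lipschitz cyclically pseudomonotone bifunction need not be equivalent to a cyclically monotone one.

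*Keywords:* Equilibrium problem, monotone bifunction, pseudomonotone operator, diagonal subdifferential, pseudoconvexity

*2020 Mathematics Subject Classification:* 47H05, 49J52, 26B25, 90C33

## 1. Introduction

Let $\mathbb X$ be a real Banach space with dual $\mathbb X^*$ and closed unit ball $\mathbb B$. Given $f:\mathbb X\times\mathbb X\to\mathbb R$ and $C\subseteq\mathbb X$, a solution of the equilibrium problem $\mathrm{EP}(f,C)$ is a point $\bar x\in C$ with $f(\bar x,y)\ge0$ for all $y\in C$. The bifunction $f$ is monotone if
$$f(x,y)+f(y,x)\le0,\qquad\forall x,y\in\mathbb X,$$
and pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$.

The classical theory assumes that $f$ is monotone and $f(x,\cdot)$ is convex. The diagonal subdifferential $x\mapsto\partial f(x,\cdot)(x)$ is then a monotone operator, whose maximality is studied in [6, 7]. Castellani and Giuli [3] relaxed both assumptions at once. They worked in the class, here denoted by $\mathcal F$, of bifunctions such that $f(x,x)=0$ and $f(x,\cdot)$ is locally Lipschitz and $\partial^\circ$–pseudoconvex for every $x$, and they introduced the Clarke diagonal subdifferential
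$$T_f(x)=\partial^\circ f(x,\cdot)(x).$$
They proved that, for closed convex $C$, the problem $\mathrm{EP}(f,C)$ has the same solutions as the variational inequality for $T_f$ on $C$ [3, Theorem 2.2]. They also proved that $T_f$ is pseudomonotone whenever $f$ is [3, Theorem 2.4].

When $f\in\mathcal F$ is monotone, this theory still yields only the pseudomonotonicity of $T_f$. This suggests the question of the present paper. *Once convexity has been relaxed to pseudoconvexity, does relaxing monotonicity to pseudomonotonicity produce any new problem?*

For bifunctions which are jointly Lipschitz on bounded sets it does not. In Section 2 we show that such a pseudomonotone $f\in\mathcal F$ has the same sign as a monotone $g\in\mathcal F$ which is again Lipschitz on bounded sets. In Section 3 we characterize the operators which come from monotone bifunctions that are Lipschitz in the second variable. They include all single-valued locally Lipschitz pseudomonotone operators on $\mathbb X$. In Section 4 we show that the Lipschitz assumption is sharp, and we determine how much continuity can be traded for uniform pseudomonotonicity. In Section 5 we show that the cyclic analogue of the main theorem is false.

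Equivalent reformulations of problems which are convex in the second variable were studied in [1, 2]. Keeping convexity and monotonicity together forces a monotone diagonal subdifferential, and this can be impossible even for $C^\infty$ data (Example 4.1). The multiplier inequalities of John [8] for concave nontransitive preferences belong to this convex theory. The closest condition to our criterion is tilted monotonicity, introduced for the subdifferential of a single function by Pedramfar, Khanna, Quinn and Aggarwal [11] after Martínez-Rubio [10]. For single-valued operators it is the case of constant weights in Theorem 3.2. We borrow from Shafer [12] and Shafer and Sonnenschein [13] the idea of representing a relation by the distance to the complement of its graph. That distance has to be modified here in order to obtain pseudoconvexity. We know of no earlier result on our question.

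We close the introduction with some notation. We write $r^\pm=\max\{\pm r,0\}$ and use the maximum norm on $\mathbb X\times\mathbb X$. We call $v$ a *descent direction* of a locally Lipschitz function $\varphi$ at $y$ if the Clarke derivative $\varphi^\circ(y;v)$ is negative. Equivalently, for some $\eta>0$,
$$\varphi(w+tv)\le\varphi(w)-\eta t\qquad\text{for all $w$ near $y$ and all small $t\ge0$.}$$
The function $\varphi$ is $\partial^\circ$–pseudoconvex if $z-y$ is a descent direction at $y$ whenever $\varphi(z)<\varphi(y)$. Such a function is quasiconvex, since two opposite vectors cannot both be descent directions at one point.

All our operators $T:\mathbb X\rightrightarrows\mathbb X^*$ have nonempty, convex, weak\* compact values. We put $Z(T)=\{x:0\in T(x)\}$ and
$$\sigma_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle,$$
and we write $\sigma$ when $T$ is understood. Then $\sigma_T\in\mathcal F$, and its diagonal subdifferential is $T$. The operator $T$ is pseudomonotone exactly when $\sigma_T$ is.

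Two bifunctions are *equivalent* if they have the same solutions on every closed convex set. We say that $g\in\mathcal F$ *represents* $T$ if it is equivalent to $\sigma_T$. By [3, Theorem 2.2], $g$ represents $T_g$. Testing on segments, we see that $g$ represents $T$ if and only if
$$\sigma_T(x,y)<0\iff y-x\text{ is a descent direction of }g(x,\cdot)\text{ at }x.\tag{1}$$
In that case pseudoconvexity gives
$$\sigma_T(x,y)\ge0\ \Longrightarrow\ g(x,y)\ge0.\tag{2}$$
When $T$ and $T_g$ are pseudomonotone, (1) is the relation $T_g\sim T$ of Hadjisavvas [5]; see [3, Corollary 2.3].

## 2. Lipschitz pseudomonotone bifunctions

In this section $f\in\mathcal F$ is pseudomonotone and Lipschitz on bounded subsets of $\mathbb X\times\mathbb X$. The set $U=\{(x,y):f(x,y)<0\}$ is open, misses the diagonal and has convex sections $U(x)=\{y:(x,y)\in U\}$. Let $D(x,y)$ be the distance from $(x,y)$ to the complement of $U$. Then $D$ is $1$–Lipschitz and $D(x,y)\le\|x-y\|$.

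Choose a nondecreasing, locally Lipschitz function $\lambda:[0,\infty)\to[1,\infty)$ such that $\lambda(r)$ is a Lipschitz constant of $f$ on the ball of radius $3r+1$ about the origin. Put $\Lambda(x)=\lambda(\|x\|)$. If $(x',y')\notin U$, then $f(x',y')\ge0$ and, by pseudomonotonicity, $f(y',x')\le0$. Letting the distance of $(x',y')$ from $(x,y)$ tend to $D(x,y)$, we obtain
$$f(x,y)^-\le\Lambda(x)\Lambda(y)D(x,y),\qquad f(y,x)^+\le\Lambda(x)\Lambda(y)D(x,y).\tag{3}$$

The second inequality says that $f^+/\Lambda(x)-\Lambda(x)D$ is monotone. However, nothing guarantees that $-D(x,\cdot)$ is pseudoconvex on $U(x)$. We correct this by averaging the superlevel sets of $D$ over a range of scales.

**Lemma 2.1.** *There is a $2$–Lipschitz function $G:\mathbb X\times\mathbb X\to\mathbb R$ with $D\le G\le2D$ and the following property. If $f(x,y)\le0$ and $G(x,z)>G(x,y)$, then for some $\eta>0$*
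$$G(x,w+t(z-y))\ge G(x,w)+\eta t\tag{4}$$
*for all $w\in U(x)$ near $y$ and all small $t\ge0$.*

**Proof.** For a nonempty open convex set $A\ne\mathbb X$, consider the signed distance
$$\delta_A(y)=\sup_{\|y^*\|=1}\ \inf_{a\in A}\ \langle y^*,y-a\rangle .$$
It is convex and $1$–Lipschitz. By the separation theorem it is negative exactly on $A$, and
$$-\operatorname{dist}(y,\mathbb X\setminus A)\le\delta_A(y)\le\operatorname{dist}(y,A).\tag{5}$$
Put $\delta_\emptyset=+\infty$.

For $\rho>0$ let $A_\rho(x)=\{y:D(x,y)>\rho\}$. A point $y$ belongs to this open set exactly when $U$ contains a product of two balls centered at $x$ and $y$ with a common radius larger than $\rho$. Since the sections of $U$ are convex, so is $A_\rho(x)$. Moreover $x\notin A_\rho(x)$.

Let $\delta_\rho(x,\cdot)$ be the signed distance of $A_\rho(x)$. It is nondecreasing in $\rho$, and $\delta_\rho(x,y)\ge-\|x-y\|$. Define
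$$\Delta(r;x,y)=\int_{r/2}^{r}\delta_\rho(x,y)\,\frac{d\rho}{\rho}=\int_{1/2}^1\delta_{r\theta}(x,y)\,\frac{d\theta}{\theta},\qquad G(x,y)=\sup\{r>0:\Delta(r;x,y)<0\},$$
with $\sup\emptyset=0$. The function $\Delta$ is nondecreasing in $r$ and convex in $y$. It is negative for $0<r\le D(x,y)$ and nonnegative for $r\ge2D(x,y)$. Hence $D\le G\le2D$.

Let $(x',y')$ be at distance at most $\varepsilon$ from $(x,y)$. For $\rho>\varepsilon$ we have $A_\rho(x)+(y'-y)\subseteq A_{\rho-\varepsilon}(x')$, so $\delta_{\rho-\varepsilon}(x',y')\le\delta_\rho(x,y)$. Since $(r-2\varepsilon)\theta\le r\theta-\varepsilon$ for $\theta\ge1/2$, it follows that
$$\Delta(r-2\varepsilon;x',y')\le\Delta(r;x,y),\qquad\forall r>2\varepsilon.$$
Therefore $G$ is $2$–Lipschitz.

Now fix $x,y,z$ as in the statement, put $v=z-y$, and omit $x$ from the notation for $G$, $\Delta$, $A_\rho$ and $\delta_\rho$. For every $R$ with $G(y)<R<G(z)$ we have $\Delta(R;z)<0$ and $A_R\neq\emptyset$. We claim that, for one such $R$ and some $K>0$,
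$$\delta_\rho(w)-\delta_{\rho/2}(w)\le K\rho\qquad\text{whenever $w\in U(x)$ is near $y$ and }G(w)\le\rho\le R.\tag{6}$$

Suppose first that $f(x,y)<0$. Then $\rho\ge G(y)/2>0$ for $w$ near $y$, while the left side of (6) is at most $\operatorname{dist}(w,A_R)+\|w-x\|$. So any $R$ works.

Suppose next that $f(x,y)=0$. Then $G(y)=0$ and $f(x,z)<0$, so $v$ is a descent direction of $f(x,\cdot)$ at $y$, with some rate $\eta_0$. By (3), there is $L>0$ such that $f(x,\cdot)^-\le L\,D(x,\cdot)$ near $y$. Take $R$ small and put $t=2L\rho/\eta_0$. Using $D(x,w)\le G(w)\le\rho$, we get
$$f(x,w+tv)<-2L\rho,\qquad f(x,w-tv)\ge f(x,w)+2L\rho>0.$$
Thus $w+tv\in A_\rho$ and $w-tv\notin A_{\rho/2}$. By (5), the claim holds with $K=4L\|v\|/\eta_0$.

Let $w\in U(x)$ be near $y$ and put $r=G(w)\in(0,R)$. The function $\Delta(\cdot;w)$ is continuous on $(0,R]$, so $\Delta(r;w)\le0$. For $r\le r'\le R$, inequality (6) gives
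$$\Delta(r';w)=\Delta(r;w)+\int_r^{r'}\big(\delta_\rho(w)-\delta_{\rho/2}(w)\big)\frac{d\rho}\rho\le K(r'-r).$$
There is also $\beta>0$ such that $\Delta(R;z+w-y)\le-\beta$ for all $w$ near $y$. Since $w+tv=(1-t)w+t(z+w-y)$, convexity yields
$$\Delta(r';w+tv)\le K(r'-r)-t\beta .$$
Choose $\eta=\beta/(2K)$ and $r'=r+\eta t$. For $w$ near $y$ and small $t>0$ we have $r'\le R$, and the right side is negative. This proves (4). □

**Theorem 2.2.** *Let $f\in\mathcal F$ be pseudomonotone and Lipschitz on bounded subsets of $\mathbb X\times\mathbb X$. Then there is a monotone $g\in\mathcal F$, Lipschitz on bounded subsets of $\mathbb X\times\mathbb X$, such that*
$$\operatorname{sign}g(x,y)=\operatorname{sign}f(x,y),\qquad\forall x,y\in\mathbb X.$$

**Proof.** Define
$$g(x,y)=\frac{f(x,y)^+}{\Lambda(x)}-\Lambda(x)G(x,y).$$
This function is Lipschitz on bounded sets. It has the sign of $f$, because $G$ is positive exactly on $U$. By (3),
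$$\frac{f(y,x)^+}{\Lambda(y)}\le\Lambda(x)G(x,y).$$
Adding the inequality with $x$ and $y$ exchanged shows that $g$ is monotone.

It remains to show that $v=z-y$ is a descent direction of $g(x,\cdot)$ at $y$ whenever $g(x,z)<g(x,y)$.

If $f(x,y)>0$, then $f(x,z)<f(x,y)$ and $g(x,\cdot)=f(x,\cdot)/\Lambda(x)$ near $y$. The pseudoconvexity of $f(x,\cdot)$ applies.

If $f(x,y)<0$, then $G(x,z)>G(x,y)$ and $g(x,\cdot)=-\Lambda(x)G(x,\cdot)$ near $y$. Lemma 2.1 applies.

If $f(x,y)=0$, then $f(x,z)<0$. For $w$ near $y$, the function $t\mapsto f(x,w+tv)$ decreases at a rate at least $\eta_0>0$ on a fixed small interval. It is therefore nonnegative on an initial part of the interval and negative on the rest; either part may be empty. On the first part $g(x,w+tv)$ decreases at a rate at least $\eta_0/\Lambda(x)$. On the second it decreases at a rate at least $\Lambda(x)\eta$, by (4). By continuity, the smaller of these rates is valid on the whole interval. □

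A bifunction with the sign of a monotone one is pseudomonotone. So Theorem 2.2 characterizes pseudomonotonicity among the members of $\mathcal F$ which are Lipschitz on bounded sets. In finite dimension it takes the following form.

**Corollary 2.3.** *Let $f\in\mathcal F$ be pseudomonotone and locally Lipschitz on $\mathbb R^n\times\mathbb R^n$, for instance of class $C^1$. Then there is a monotone, locally Lipschitz $g\in\mathcal F$ such that $\mathrm{EP}(f,C)$ and $\mathrm{EP}(g,C)$ have the same solutions for every $C\subseteq\mathbb R^n$.*

Since all signs are preserved, the same $g$ also reformulates the associated Minty and quasi-equilibrium problems.

## 3. Diagonal subdifferentials of monotone bifunctions

We now ask which operators can be represented by a monotone bifunction, with no regularity imposed in the first variable. The necessary condition rests on a growth estimate.

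**Lemma 3.1.** *Let $g\in\mathcal F$ represent $T$, and let $x\notin Z(T)$. There is $c(x)>0$ such that*
$$g(x,y)\ge c(x)\,\frac{\sigma(x,y)}{1+\|x-y\|}\qquad\text{whenever }\sigma(x,y)>0.$$

**Proof.** By separation and (1), the function $\varphi=g(x,\cdot)$ has a unit descent direction $v$ at $x$. Choose $\eta,\rho\in(0,1)$ such that $\varphi(w+tv)\le\varphi(w)-\eta t$ for $\|w-x\|\le\rho$ and $0\le t\le\rho$. Put
$$M=\sup_{x^*\in T(x)}\|x^*\|,\qquad\theta=\frac{\rho}{1+\|x-y\|},\qquad w=x+\theta(y-x),\qquad t=\frac{\theta\,\sigma(x,y)}M\le\rho .$$
Then $\sigma(x,w+tv)\ge\theta\sigma(x,y)-Mt=0$, so $\varphi(w+tv)\ge0$ by (2). Hence $\varphi(w)\ge\eta t>0=\varphi(x)$. Quasiconvexity gives $\varphi(y)\ge\eta t$, and we may take $c(x)=\eta\rho/M$. □

**Theorem 3.2.** *For an operator $T$ and a set $C\subseteq\mathbb X$, the following are equivalent.*

(i) *$T$ is represented by some $g\in\mathcal F$ which is monotone on $C\times C$ and such that $g(x,\cdot)$ is Lipschitz on $C+\mathbb B$ for each $x\in C$.*

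(ii) *There is a function $\kappa:C\to[1,\infty)$ such that*
$$\sigma(x,y)\le\kappa(x)\kappa(y)\,\sigma(y,x)^-,\qquad\forall x\in C\setminus Z(T),\ \forall y\in C.\tag{7}$$

*If $\mathbb X$ is finite dimensional and $C$ is bounded, the Lipschitz requirement in (i) is automatic.*

**Proof.** Assume (ii) and put $\kappa=1$ outside $C$. Let $g(x,\cdot)=0$ for $x\in Z(T)$, and
$$g(x,y)=\frac{\sigma(x,y)^+}{\kappa(x)}-\kappa(x)\,\sigma(x,y)^-\qquad\text{for }x\notin Z(T).$$
In the second case $g(x,\cdot)$ is an increasing bi-Lipschitz transform of the convex Lipschitz function $\sigma(x,\cdot)$, so the two have the same descent directions at every point. Thus $g\in\mathcal F$, its sections are Lipschitz, and (1) holds. If $x,y\in C$ and $g(x,y)>0$, then (7) gives $\sigma(y,x)<0$. Hence $y\notin Z(T)$ and $g(x,y)\le\kappa(y)\sigma(y,x)^-=-g(y,x)$. This proves (i).

Assume (i), and let $L(y)$ be a Lipschitz constant of $g(y,\cdot)$ on $C+\mathbb B$. Take $x\in C\setminus Z(T)$ and $y\in C$ with $\sigma(x,y)>0$. By Lemma 3.1 and monotonicity, $g(y,x)<0$. So $\sigma(y,x)<0$ by (2), and $\nu(y)=\operatorname{dist}(0,T(y))$ is positive.

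Put $r=2\sigma(y,x)^-/\nu(y)$ and choose $y^*\in T(y)$ attaining $\sigma(y,x)$. There is $x'$ with $\|x'-x\|\le r$ and $\langle y^*,x'-y\rangle\ge0$, and then $g(y,x')\ge0$. If $r\le1$, this gives $-g(y,x)\le L(y)r$. If $r>1$, we have $-g(y,x)\le L(y)\|x-y\|r$, because $g(y,y)=0$. In both cases Lemma 3.1 and monotonicity yield
$$c(x)\,\sigma(x,y)\le(1+\|x-y\|)^2\,\frac{2L(y)}{\nu(y)}\,\sigma(y,x)^- .$$
Since $1+\|x-y\|\le(1+\|x\|)(1+\|y\|)$, inequality (7) holds with $\kappa=1$ on $Z(T)$ and
$$\kappa(x)=(1+\|x\|)^2\max\{1,\ 1/c(x),\ 2L(x)/\nu(x)\}$$
elsewhere. The last assertion of the theorem follows by compactness. □

To verify (7) we use the following estimate. Let $T$ be single-valued and pseudomonotone, and let $\sigma(x,y)>0$. Then $\sigma(y,x)<0$, and we may set
$$q=\frac{\sigma(y,x)^-}{\|T(y)\|}\le\|x-y\|.$$
Choose $x'$ with $\|x'-x\|\le2q$ and $\langle T(y),x'-y\rangle\ge0$. Pseudomonotonicity gives $\langle T(x'),y-x'\rangle\le0$. Splitting $y-x=(x'-x)+(y-x')$, we obtain
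$$\sigma(x,y)\le2q\,\|T(x)\|+3\|x-y\|\,\|T(x)-T(x')\|.\tag{8}$$

**Corollary 3.3.** *Let $T:\mathbb X\to\mathbb X^*$ be pseudomonotone, and suppose that*
$$\limsup_{x'\to x}\frac{\|T(x')-T(x)\|}{\|x'-x\|}<\infty,\qquad\forall x\notin Z(T).$$
*Then $T$ is represented by a monotone $g\in\mathcal F$. In particular, this holds if $T$ is locally Lipschitz or Fréchet differentiable.*

**Proof.** Fix $x\notin Z(T)$, and choose $L,r>0$ with $\|T(x')-T(x)\|\le L\|x'-x\|$ for $\|x'-x\|\le r$. Let $\sigma(x,y)>0$. If $2q\le r$, we use (8). Otherwise $\sigma(x,y)\le(2q/r)\|T(x)\|\|x-y\|$. In both cases
$$\sigma(x,y)\le K(x)(1+\|x-y\|)\,q,$$
where $K(x)$ does not depend on $y$. So (7) holds on $\mathbb X$ with $\kappa(x)=(1+\|x\|)\max\{1,K(x),1/\|T(x)\|\}$ outside $Z(T)$. □

## 4. The regularity threshold

All our counterexamples come from families of convex curves in the plane. Let $u:\mathbb R^2\to\mathbb R$ be continuous and convex in its first variable $s$, with continuous partial derivative $u_s$. Assume that
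$$u(s,t)-u(s,t')\ge t-t'\qquad\text{for }t\ge t'.\tag{9}$$
Then $H(s,t)=(s,u(s,t))$ is a homeomorphism of $\mathbb R^2$. The function $\tau$ defined by $\tau(H(s,t))=t$ is Lipschitz on bounded sets, by (9) and the local boundedness of $u_s$. The *operator associated with $u$* is
$$T(H(s,t))=(u_s(s,t),-1).$$
It is continuous and has no zeros. For $x=H(s,t)$ and $y=H(s',t')$,
$$\sigma(x,y)=u(s',t)-u(s',t')-\beta_t(s,s'),\tag{10}$$
where $\beta_t(s,s')=u(s',t)-u(s,t)-u_s(s,t)(s'-s)\ge0$.

Thus $\sigma(x,y)\ge0$ implies $\tau(y)\le\tau(x)$, and $\sigma(x,y)>0$ implies $\tau(y)<\tau(x)$. Consequently $\sigma$ and $T$ are *cyclically pseudomonotone*: if $\sigma(x_i,x_{i+1})\ge0$ for $1\le i<n$, then $\sigma(x_n,x_1)\le0$.

Our first example shows that pseudoconvexity cannot be replaced by convexity in the conclusion of Theorem 2.2. It is in the spirit of the classical examples of nonconcavifiable preferences (see [9]).

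**Example 4.1.** Let $u(s,t)=t+b(t)w(s)$, where $b$ and $w$ are nonnegative $C^\infty$ functions. Take $b$ nondecreasing with $b(1)=0$ and $b(2)=1$, and take $w$ convex with $w(s)=s$ for $s\ge1$. The associated operator $T$ is $C^\infty$, so Theorem 2.2 applies to $\sigma_T$.

If a monotone $g$ with convex sections represented $T$, then $T_g$ would be monotone. By (1), some $\lambda T$ with $\lambda:\mathbb R^2\to(0,\infty)$ would be monotone. For $S\ge1$ we have $T(1,3)=(1,-1)$ and $T(S,1)=T(1,0)=(0,-1)$. Monotonicity would give
$$(S+1)\,\lambda(1,3)\le2\lambda(S,1)\le2\lambda(1,0),$$
which is false for large $S$.

We now weaken the continuity of $T$ and, in exchange, quantify its pseudomonotonicity. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, vanishing only at $0$. Let $m(d)=d^2\mu(d)$, where $\mu:[0,\infty)\to[0,1]$ is nondecreasing and positive on $(0,\infty)$.

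**Definition 4.2.** An operator $T:\mathbb X\to\mathbb X^*$ is *of type* $(\omega,m)$ if for every bounded set there is $c>0$ such that, for all $x,y$ in that set,
$$c\,\|T(x)-T(y)\|\le\omega(\|x-y\|)$$
and
$$\langle T(x),y-x\rangle\ge0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge m(c\|x-y\|).$$

**Theorem 4.3.** *Put*
$$\Theta=\limsup_{d\downarrow0}\frac{d\,\omega(m(d))}{m(d)}.$$

(i) *If $\Theta<\infty$, every operator of type $(\omega,m)$ on a Banach space is represented by a monotone $g\in\mathcal F$.*

(ii) *If $\Theta=\infty$, there is a cyclically pseudomonotone operator $T$ of type $(\omega,m)$ on $\mathbb R^2$, without zeros, such that no $g\in\mathcal F$ representing $T$ is monotone on $O\times O$ for any nonempty open set $O$.*

**Proof.** (i) Let $\|x\|,\|y\|\le n$, $\sigma(x,y)>0$ and $d=\|x-y\|$. Take $q$ and $x'$ as in (8), so that $\|x'\|\le5n$. Let $c$ be the constant of Definition 4.2 for $5n\mathbb B$, and let $M\ge1$ bound $\|T\|$ there. Then $2q\ge m(cd)/M$. Since $\omega(r)/r$ is nonincreasing,
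$$d\,\frac{\omega(2q)}{2q}\le M\,\frac{d\,\omega(m(cd))}{m(cd)}.$$
The right side is bounded for $0<d\le2n$, because $\Theta<\infty$. So (8) gives $\sigma(x,y)\le K_nq$, and we may take $K_n\ge1$ nondecreasing in $n$. Let $n(x)$ be the least positive integer with $\|x\|\le n(x)$. Then (7) holds on $\mathbb X$ with $\kappa(x)=K_{n(x)}\max\{1,1/\|T(x)\|\}$ outside $Z(T)$, and Theorem 3.2 applies.

(ii) *Choice of the parameters.* Let $(s_k,t_k)_{k\ge1}$ be dense in $\mathbb R^2$ and put $a_{jk}=1+|s_j|+|s_k|$. We choose $d_k\in(0,1]$ inductively, with the notation
$$h_k=m(d_k),\qquad\varepsilon_k=2^{-k}\omega(h_k),\qquad\ell_k=h_k/\varepsilon_k,\qquad M_k=5+\sum_{j<k}a_{jk}/\ell_j .$$
We require
$$\varepsilon_k\le1,\qquad d_k\le\ell_{k-1}/4\ \ (k\ge2),\qquad\varepsilon_ka_{jk}\le2^{-k}h_j\ \ (j<k),$$
and
$$d_k/\ell_k\ge2kM_k+4.\tag{11}$$
The first three conditions hold for all sufficiently small $d_k$. The number $M_k$ does not depend on $d_k$, and $d_k/\ell_k=2^{-k}d_k\,\omega(m(d_k))/m(d_k)$. Since $\Theta=\infty$, condition (11) holds for arbitrarily small $d_k$. These choices give
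$$h_k\le\ell_k\le d_k,\qquad d_{k+1}\le d_k/4,\qquad\sum_{j>k}d_j\le\ell_k/2,\qquad\sum_{j>k}\varepsilon_ja_{jk}\le h_k.\tag{12}$$

*The operator.* Put
$$I_k=[s_k,s_k+d_k],\qquad E_k=[s_k-\ell_k,s_k]\setminus\bigcup_{j>k}I_j .$$
Writing $|\cdot|$ also for Lebesgue measure, define
$$w_k(s)=\frac{|E_k\cap(-\infty,s]|}{\ell_k},\qquad W_k(s)=\int_{-\infty}^sw_k,\qquad b_k(t)=\min\Big\{1,\frac{(t-t_k)^+}{h_k}\Big\}.$$
Then $0\le w_k\le1$, $w_k(s_k)\ge1/2$, $W_k(s_k)\le\ell_k$ and $0\le W_k(s)\le1+|s|+|s_k|$. Finally, let
$$\chi(s)=\inf\big(\{1\}\cup\{\mu(d_k):s\in I_k\}\big),\qquad\Phi(s)=\int_0^s(s-\xi)\chi(\xi)\,d\xi,$$
and
$$u(s,t)=t+\Phi(s)+\sum_k\varepsilon_kb_k(t)W_k(s).$$
By (12), this series and its derivative with respect to $s$ converge locally uniformly. The function $u$ is convex in $s$ and satisfies (9). Let $T$ be the associated operator.

*The operator is of type $(\omega,m)$.* Concavity gives $\omega(h)\min\{1,r/h\}\le\omega(r)$. Since $\ell_k\ge h_k$, it follows that
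$$\varepsilon_k|b_k(t)w_k(s)-b_k(t')w_k(s')|\le2^{-k}\big(\omega(|t-t'|)+\omega(|s-s'|)\big).$$
Moreover $\Phi'$ is $1$–Lipschitz and $\tau$ is Lipschitz on bounded sets. This proves the first condition of Definition 4.2.

For the second, let $x=H(s,t)$ and $y=H(s',t')$ satisfy $\sigma(x,y)\ge0$, so that $t'\le t$. Put $d=|s-s'|$ and $e=u(s,t)-u(s,t')$, and let $J$ be the interval with endpoints $s$ and $s'$. By (10),
$$-\sigma(y,x)=e+\beta_{t'}(s',s)\ge e+\int_J|s-\xi|\,\chi(\xi)\,d\xi .$$
On one half of $J$ we have $|s-\xi|\ge d/2$. The intervals $I_k$ with $d_k<d/8$ have total length at most $d/4$, and outside them $\chi\ge\mu(d/8)$. Hence
$$-\sigma(y,x)\ge e+m(d/8).$$
On a bounded set, $\|x-y\|\le K\max\{d,e\}$ for some $K$. Since $m(r)\le r^2$, the second condition follows for small $c$.

*Failure of the criterion.* Let $x_k=H(s_k,t_k+h_k)$ and $y_k=H(s_k+d_k,t_k)$. On $I_k$ we have $\chi\le\mu(d_k)$, and $w_j$ is constant for every $j\le k$. Therefore
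$$\theta_k:=u_s(s_k+d_k,t_k)-u_s(s_k,t_k)\le d_k\mu(d_k)+\sum_{j>k}\varepsilon_j\le2h_k/d_k,$$
and $\beta_{t_k}(s_k+d_k,s_k)\le d_k\theta_k\le2h_k$. Separating the terms $j<k$, $j=k$ and $j>k$ of the series, we also get
$$u(s_k,t_k+h_k)-u(s_k,t_k)\le h_k+\sum_{j<k}\frac{h_k}{\ell_j}\,a_{jk}+\varepsilon_k\ell_k+\sum_{j>k}\varepsilon_ja_{jk}\le(M_k-2)h_k .$$
By (10), $0<-\sigma(y_k,x_k)\le M_kh_k$.

On the other hand, $u_s(s_k,t_k+h_k)-u_s(s_k,t_k)\ge\varepsilon_k/2$. Using (11),
$$\begin{aligned}\sigma(x_k,y_k)+\sigma(y_k,x_k)&=d_k\big(u_s(s_k,t_k+h_k)-u_s(s_k+d_k,t_k)\big)\\&\ge d_k\Big(\frac{\varepsilon_k}2-\theta_k\Big)\ge h_k\Big(\frac{d_k}{2\ell_k}-2\Big)\ge kM_kh_k .\end{aligned}$$
Consequently
$$\sigma(x_k,y_k)\ge k\,\sigma(y_k,x_k)^->0.\tag{13}$$

Suppose that some $g\in\mathcal F$ representing $T$ is monotone on $C\times C$, where $C$ is a closed ball of positive radius. Theorem 3.2 provides a weight $\kappa$ on $C$. By Baire's theorem, some set $\{\kappa\le n\}$ is dense in a nonempty open set $V\subseteq C$. Since $\sigma$ is continuous, (7) gives
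$$\sigma(x,y)\le n^2\sigma(y,x)^-,\qquad\forall x,y\in V.$$
But $H$ is a homeomorphism, the sequence $(s_k,t_k)$ is dense and $d_k,h_k\to0$. So $x_k,y_k\in V$ for infinitely many $k$, which contradicts (13). □

Take $\omega(r)=r^\alpha$ with $0<\alpha\le1$, and $m(d)=\min\{d^2,d^p\}$ with $p\ge2$. Type $(\omega,m)$ then means that, on bounded sets, $T$ is $\alpha$–Hölder and uniformly pseudomonotone of order $p$. In this case $\Theta<\infty$ exactly when
$$\alpha+\frac1p\ge1 .$$
In particular, for operators which are strongly pseudomonotone on bounded sets the critical exponent is $1/2$.

Without a prescribed modulus of pseudomonotonicity, the Lipschitz assumption of Theorem 2.2 cannot be replaced by any weaker modulus of continuity.

**Corollary 4.4.** *Suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a cyclically pseudomonotone $f\in\mathcal F$ on $\mathbb R^2\times\mathbb R^2$, affine in the second variable and with modulus of continuity $O(\omega)$ on bounded sets, which is not equivalent to any monotone member of $\mathcal F$.*

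**Proof.** Put $\mu(0)=0$ and $\mu(d)=\max\{r\in(0,1]:\omega(r)/r\ge d^{-2}\}$ for $d>0$. This function is nondecreasing, and positive for $d>0$. For $d\le1$ we have $m(d)\le\mu(d)$, so $d\,\omega(m(d))/m(d)\ge1/d$. Thus $\Theta=\infty$, and we take $f=\sigma_T$ with $T$ given by Theorem 4.3(ii). □

## 5. Cyclically pseudomonotone bifunctions

A bifunction $g$ is *cyclically monotone* if $\sum_{i=1}^ng(x_i,x_{i+1})\le0$ whenever $x_{n+1}=x_1$. The model case is $g(x,y)=\varphi(y)-\varphi(x)$. De Pascale and Pegon [4] proved that every cyclically quasimonotone operator on a separable Banach space is contained in the normal cone operator of a lower semicontinuous quasiconvex function. Together with Theorem 2.2, this may suggest that Lipschitz cyclically pseudomonotone problems have cyclically monotone reformulations in $\mathcal F$. They need not.

**Theorem 5.1.** *There is a cyclically pseudomonotone $f\in\mathcal F$, locally Lipschitz on $\mathbb R^2\times\mathbb R^2$ and convex in the second variable, which is not equivalent to any cyclically monotone member of $\mathcal F$.*

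**Proof.** Let $b:\mathbb R\to[0,1/2]$ be continuous, nondecreasing and Lipschitz on no subinterval of $[0,1]$. A suitably scaled function which is strictly increasing and singular on $[0,1]$ will do. Put
$$u(s,t)=t+s^2+b(t)(s^+)^2,$$
and let $H$, $\tau$ and $T$ be as in Section 4. For $x=(s,z)$ and $y=(s+d,z')$, write $\lambda=b(\tau(x))$ and define
$$f(x,y)=z-z'+2sd+N(x,d),\qquad N(x,d)=\max\{2\lambda s^+d,\ d^2/2-(s^+)^2\}.$$
Then $f(x,x)=0$ and $f(x,\cdot)$ is convex. Its gradient at $x$ is $(2s+2\lambda s^+,-1)$, so $T_f=T$.

We check that $N$ is Lipschitz on bounded subsets of $\mathbb R^3$. On the open sets $\{s<0\}$ and $\{|d|>4s^+\}$ it equals $d^2/2-(s^+)^2$. On the open set $\{|d|<5s\}$ the first entry of the maximum equals $2P(x)d/s$, where
$$P(x)=z-s^2-\tau(x)=\lambda s^2.$$
The function $P$ is Lipschitz on bounded sets, and here $0\le P\le s^2/2$ and $|d/s|<5$. So the local Lipschitz constants of $N$ are uniformly bounded on bounded subsets of these three open sets. The three sets cover everything except the line $s=d=0$. Since $N$ is continuous and every segment is a limit of segments avoiding this line, the assertion follows.

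Since $0\le\lambda\le1/2$, we have $d^2/2+2\lambda s^+d+(s^+)^2\ge0$. Hence $N(x,d)\le d^2+2\lambda s^+d$, and the convexity of $(s^+)^2$ gives
$$f(x,y)\le u(s+d,\tau(x))-u(s+d,\tau(y)).$$
Thus $f(x,y)\ge0$ implies $\tau(y)\le\tau(x)$, strictly if $f(x,y)>0$. So $f$ is cyclically pseudomonotone.

Suppose that a cyclically monotone $g\in\mathcal F$ represents $T$. We first note that, if $\tau(y)<\tau(x)$, there is a finite chain from $x$ to $y$ along which $g\ge0$. To see this, let $d$ be the horizontal displacement from $x$ to $y$. Starting at $x$, make $n$ steps with horizontal displacement $d/n$, each orthogonal to the value of $T$ at its initial point. We have $\beta_t(s,s')\le\frac32(s-s')^2$, so by (9) and (10) each step lowers $\tau$ by at most $\frac32(d/n)^2$. For large $n$ we arrive vertically above $y$, and one downward step reaches $y$. All steps satisfy $\sigma\ge0$, hence $g\ge0$ by (2).

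Now let $0\le t'<t\le1$ and $0<\varepsilon<t-t'$. Form a cycle from the step from $H(1,t)$ to $H(1,t'+\varepsilon)$, a chain as above to $H(0,t')$, the step to $H(0,t+\varepsilon)$, and a chain back to $H(1,t)$. Applying cyclic monotonicity and letting $\varepsilon\downarrow0$, we obtain
$$g\big(H(1,t),H(1,t')\big)\le-g\big(H(0,t'),H(0,t)\big).$$
By Lemma 3.1, the left side is at least $\frac25\,c(H(1,t))\,(b(t)-b(t'))$. The right side is at most $L(t')(t-t')$, where $L(t')$ is a Lipschitz constant of $g(H(0,t'),\cdot)$ on $\{0\}\times[0,1]$. Hence, for some $\kappa:[0,1]\to[1,\infty)$,
$$b(t)-b(t')\le\kappa(t)\kappa(t')(t-t'),\qquad0\le t'<t\le1 .$$
By Baire's theorem and continuity, $b$ is Lipschitz on a subinterval of $[0,1]$. This is a contradiction. □

By Theorem 2.2, this bifunction is equivalent to one which is both monotone and cyclically pseudomonotone. Being continuous and cyclically pseudomonotone, it also satisfies the assumptions of the characterization of solution sets in [3, Theorem 4.3]. Yet it is not equivalent to $\varphi(y)-\varphi(x)$ for any locally Lipschitz $\partial^\circ$–pseudoconvex $\varphi$. Thus, even for Lipschitz data in the plane, that characterization covers problems which have no such reformulation as minimization problems.

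## References

[1] G. Bigi, M. Passacantando: Auxiliary problem principles for equilibria, Optimization 66 (2017) 1955–1972.

[2] M. Castellani, M. Giuli: On equivalent equilibrium problems, J. Optim. Theory Appl. 147 (2010) 157–168.

[3] M. Castellani, M. Giuli: Pseudomonotone diagonal subdifferential operators, J. Convex Analysis 20 (2013) 1–12.

[4] L. De Pascale, P. Pegon: The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).

[5] N. Hadjisavvas: Continuity and maximality properties of pseudomonotone operators, J. Convex Analysis 10 (2003) 459–469.

[6] N. Hadjisavvas, H. Khatibzadeh: Maximal monotonicity of bifunctions, Optimization 59 (2010) 147–160.

[7] A. N. Iusem: On the maximal monotonicity of diagonal subdifferential operators, J. Convex Analysis 18 (2011) 489–503.

[8] R. John: The concave nontransitive consumer, J. Glob. Optim. 20 (2001) 297–308.

[9] Y. Kannai: Concavifiability and constructions of concave utility functions, J. Math. Econ. 4 (1977) 1–56.

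[10] D. Martínez-Rubio: Global Riemannian acceleration in hyperbolic and spherical spaces, in: Algorithmic Learning Theory, Proc. Mach. Learn. Res. 167 (2022).

[11] M. Pedramfar, R. Khanna, C. J. Quinn, V. Aggarwal: Tilted convexity and an exact offline–online separation, arXiv:2611.03472 (2026).

[12] W. J. Shafer: The nontransitive consumer, Econometrica 42 (1974) 913–919.

[13] W. Shafer, H. Sonnenschein: Equilibrium in abstract economies without ordered preferences, J. Math. Econ. 2 (1975) 345–348.
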